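# The Price of Not Knowing the Hitting Time in Stochastic Shortest Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic shortest path (SSP) problem, a learner must reach a goal at low cost in each of $K$ episodes. Since the work of Cohen, Kaplan, Mansour and Rosenberg (2020), the best regret bounds have shared two features. Their leading term has no polynomial dependence on the hitting time $T_\star$ of the optimal policy, and the learner need not know $T_\star$. These bounds assume that costs are known or are observed in $[0,1]$. We show that both features are lost when costs are observed with Gaussian noise.

If $T_\star$ is known, the minimax regret becomes $\widetilde\Theta\big((B_\star+\sqrt{T_\star})\sqrt{|S||A|K}\big)$, where $B_\star$ bounds the optimal cost, $S$ is the state set and $A$ is the action set. If $T_\star$ is unknown, this rate is impossible. Regret of order $\sqrt K$ then forces a linear dependence on $T_\star$. The term $\sqrt{T_\star K}$ can be replaced by $(T_\star K)^\theta$ if and only if $\theta\ge(\sqrt5-1)/2$. More generally, we determine the whole Pareto frontier of regret bounds in $(B_\star,T_\star)$, up to logarithmic factors.

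## 1 Introduction

Stochastic shortest path models tasks that continue until they are completed. An instance has two natural scales: the cost $B_\star$ that the optimal policy pays to reach the goal, and the time $T_\star$ that it takes. When some actions are cheap, $T_\star$ can be arbitrarily larger than $B_\star$.

Cohen et al. (2020) set out to make regret depend on the first scale only. They raise small costs to a level of order $1/K$ and run an optimistic algorithm. The resulting bound has order $\sqrt K$, with $T_\star$ confined to logarithms and an additive term. They also prove a lower bound of $\Omega(B_\star\sqrt{|S||A|K})$, which later work matched with no knowledge of $B_\star$ or $T_\star$.

They assume that costs are known. This is usually regarded as harmless, because costs are thought to be easier to learn than transitions. The results do extend to random costs in $[0,1]$, but there the variance is at most the mean, so cheap actions are almost noiseless. We ask how far the results extend to the standard bandit model, in which costs are observed with additive sub-Gaussian noise. This is the situation when, for example, the energy used in each step is read from a noisy meter.

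One expects noise to add a term $\sqrt{T_\star K}$. Our main finding is that no learner achieves this without knowing $T_\star$, and that the loss is polynomial in $K$.

The reason is as follows. Suppose that a route takes $T$ steps and is worse than a fast route by $\Delta$. Confirming this requires about $T/\Delta^2$ traversals and costs $T/\Delta$ in regret. That regret is paid on an instance whose optimal policy is fast. A learner who refuses to pay it loses $\Delta$ per episode when the slow route is in fact the better one. The same dilemma arises at every scale of cost.

We prove that these constraints and the lower bound of Cohen et al. are the only obstructions. The matching algorithm uses their idea of perturbing the costs, with a perturbation that shrinks as the estimated cost-to-go grows. Up to logarithmic factors, every learner is dominated by this algorithm under some schedule of perturbations.

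### 1.1 Related work

Regret in SSP was first studied by Tarbouriech et al. (2020). The minimax rate for costs in $[0,1]$ was attained by Cohen et al. (2021), Tarbouriech et al. (2021) and Chen et al. (2021), and recently through posterior sampling by Xu et al. (2026). In particular, Tarbouriech et al. (2021) obtain
$$\widetilde O\big(B_\star\sqrt{|S||A|K}+B_\star^3|S|^3|A|+T_\star/\mathrm{poly}(K)\big)$$
without prior knowledge. In that model, adaptation is therefore free in the leading term.

The closest lower bounds are due to Chen et al. (2023). They show that sample complexity cannot adapt to $T_\star$, and that some dependence on $T_\star$ is unavoidable in the regret. We borrow their device of setting one fast action against many slow ones. For average-reward problems, Zamir et al. (2026) prove that an unknown bias span increases the lower-order term. The price that we find is in the leading term.

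Pareto frontiers of regret were studied for finite-armed bandits by Lattimore (2015) and for unknown smoothness by Hadiji (2019). Our change of measure is of the same kind. In the upper bound, the bonus proportional to one over the sample size and the approximate form of optimism come from Lee and Oh (2025). The treatment of variances follows Tarbouriech et al. (2021).

We do not use the closed-form optimistic model of Cohen et al. (2020). Appendix B gives an example on which it has linear regret even with known costs.

## 2 Preliminaries and Main Results

An instance consists of finite sets $S$ and $A$, an initial state $s_{\rm init}$, a goal $g\notin S$, transitions $P$ and mean costs $c(s,a)\in[0,1]$. A stationary deterministic policy is *proper* if it reaches $g$ almost surely from every state. We assume that one exists.

Let $J^\star$ be the cost-to-go of an optimal proper policy, and let $T^\star(s)$ be its expected time to the goal from $s$. The class $\mathcal M(B,T)$ consists of the instances in which some optimal proper policy has $J^\star\le B$ and $T^\star\le T$ at all states.

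For a pair $e=(s,a)$ and a function $f$ on $S^+=S\cup\{g\}$, we write $P_ef$ and $\mathbb V_e(f)$ for the mean and variance of $f$ at the next state. We set $n=|S||A|$. Throughout, $|S|\ge3$, $|A|\ge16$ and $K\ge|S|^2|A|$.

**Learning formulation.** The learner knows $S$, $A$, $K$ and a noise level $\sigma\in(0,1]$. She does not know $P$ or $c$. After playing $e$, she sees the next state and $c(e)+\xi$. The noise $\xi$ is drawn independently from a centered $\sigma$-sub-Gaussian law that may depend on $e$. Our lower bounds use $\mathcal N(0,\sigma^2)$.

Each episode runs from $s_{\rm init}$ to $g$. The regret is
$$R_K=\sum_t c(s_t,a_t)-K J^\star(s_{\rm init}),$$
and it is infinite if some episode never ends. The learner's *profile* is
$$R(B,T)=\sup_{\mathcal M(B,T)}\mathbb E[R_K],\qquad B\in\mathcal B=\{4,8,16,\dots\},\quad T\ge B.$$

### 2.1 Summary of our results

A *schedule* is a nondecreasing function $\rho$ on $\mathcal B$ with $b\sqrt{nK}\le\rho(b)\le bK$. It specifies how much regret we accept on fast instances of cost $b$. Define
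$$\Delta_\rho(T)=\max_{b\in\mathcal B}\ \min\Big\{b,\ \frac{\sigma^2nT}{\rho(b)}\Big\},\qquad \Phi_\rho(B,T)=\rho(B)+K\Delta_\rho(T).$$
The maximum is attained, and $\Delta_\rho(T)\le T$. Let $T_0=\max\{16,\,2\lceil\log_2|S|\rceil\}$.

**Theorem 2.1 (lower bound).** For every learner there is a schedule $\rho$ such that
$$R(B,T)\ge2^{-12}\,\Phi_\rho(B,T)\qquad\text{for all }B\in\mathcal B,\ T\ge\max\{B,T_0\}.$$

**Theorem 2.2 (upper bound).** For every schedule $\rho$, Algorithm 1 satisfies
$$R(B,T)=O\Big(\big(\Phi_\rho(B,T)+B|S|^2|A|\big)\log^3\frac{KT}{\sigma}\Big)\qquad\text{for all }B\in\mathcal B,\ T\ge B.$$

In the corollaries we assume $K\ge|S|^3|A|$. Then $B|S|^2|A|\le\rho(B)$, so the two theorems match up to logarithmic factors.

**Known hitting time.** The benchmark is a learner tuned to a single value of $T$.

**Corollary 2.3.** For $T\ge\max\{B,T_0\}$, the infimum of $R(B,T)$ over all learners is $\widetilde\Theta\big((B+\sigma\sqrt T)\sqrt{nK}\big)$.

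**Unknown hitting time.** Now fix $\sigma$ as a constant, however small. Call a bound *attainable* if, for each $S,A,K$, one learner satisfies it for all $B$ and $T$ simultaneously, up to polylogarithmic factors.

**Corollary 2.4.** Let $\frac12\le\alpha\le1$ and $\frac12\le\gamma\le\beta\le1$. The bound
$$B\,n^{1-\gamma}K^\gamma+T^\alpha n^{1-\beta}K^\beta$$
is attainable if and only if
$$(1+\alpha)\beta\ge1\qquad\text{and}\qquad\alpha\beta+(1-\alpha-\alpha^2)\gamma\ge1-\alpha .$$

The table lists four consequences.

| Form of the bound | Smallest attainable $\theta$ |
|---|---|
| $(B+T^\theta)\sqrt{nK}$ | $1$ |
| $B\sqrt{nK}+n^{1-\theta}(TK)^\theta$ | $(\sqrt5-1)/2$ |
| $(B+\sqrt T)\,n^{1-\theta}K^\theta$ | $2/3$ |
| $B\sqrt{nK}+\sqrt T\,n^{1-\theta}K^\theta$ | $3/4$ |

In every row, $\theta=1/2$ is possible when $T$ is known. The first row also survives the addition of any polynomial lower-order term.

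**Corollary 2.5.** Fix $S$ and $A$. For $\alpha<1$, $p\ge1$ and any function $f$, the bound $f(B)\,(T^\alpha\sqrt K+T^p)$ is not attainable.

The corollaries are proved in Appendix A.2.

## 3 Lower Bound

Fix a learner. We read a schedule off her performance on fast instances, and then show that it limits her performance on slow ones.

We use Theorem 2.7 of Cohen et al. (2020) in the form that they prove. Let $|S|\ge2$, $|A|\ge16$, $B\ge2$ and $K\ge|S||A|$. Then every learner has expected regret at least $B\sqrt{|S||A|K}/1024$ on some unit-cost instance with $J^\star\equiv B$ and a uniformly random initial state.

Apply this with $|S|-1$ states and $B=b-1$, and add a cost-free initial state that makes the random draw. The resulting instance lies in $\mathcal M(b,b)$. The cost observations carry no information, since the costs are the same throughout this family. Hence $R(b,b)\ge2^{-11}b\sqrt{nK}$, and
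$$\rho(b)=\min\{bK,\ 2^{11}R(b,b)\}\tag{1}$$
is a schedule.

**Lemma 3.1.** For this schedule and every $T\ge T_0$, we have $R(4,T)\ge K\Delta_\rho(T)/128$.

*Proof.* Let $b_0$ attain the maximum in $\Delta_\rho(T)$, and set
$$\Delta=\Delta_\rho(T)/64,\qquad b=\max\{4,\Delta\}\le b_0,\qquad\tau=T/2.$$

**The instances.** Identify $S$ with $\{0,\dots,|S|-1\}$. In the instance $M_0$, each state $s$ has three kinds of actions.

- Two *moves* cost $0$ and lead to $2s$ and $2s+1$ modulo $|S|$. Every state can reach every other in at most $\lceil\log_2|S|\rceil\le T/2$ moves.
- One *fast* action costs $1$. It reaches $g$ with probability $1/b$ and otherwise stays at $s$.
- The other actions are *slow* and cost $(b+\Delta)/\tau$. Each reaches $g$ with probability $1/\tau$ and otherwise stays at $s$.

The costs lie in $[0,1]$, because $b+\Delta\le4+T/32\le\tau$. There are $n'=|S|(|A|-3)\ge n/2$ slow pairs. For a slow pair $e$, the instance $M_e$ is obtained from $M_0$ by lowering the cost of $e$ to $(b-\Delta)/\tau$. All these instances have the same transitions.

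Consider a fast or slow pair $e$ with goal probability $p_e$. Let $N_e$ be the number of times it is played, and let $E_e$ be the number of episodes it ends. Then $\mathbb E[E_e]=p_e\mathbb E[N_e]$. The expected total cost of any strategy is therefore
$$\sum_e\frac{c(e)}{p_e}\,\mathbb E[E_e].\tag{2}$$
The ratio $c(e)/p_e$ equals $b$ for fast pairs, $b+\Delta$ for unmodified slow pairs, and $b-\Delta$ for the modified pair.

In $M_0$ it is thus optimal to play the fast action, so $M_0\in\mathcal M(b_0,b_0)$. In $M_e$ it is optimal to move to the state of $e$ and then repeat $e$. This costs $b-\Delta\le4$ and takes expected time at most $T$. So $M_e\in\mathcal M(4,T)$.

**Some slow pair is rarely used in $M_0$.** If $R(b_0,b_0)$ is finite, then all episodes end almost surely in $M_0$. By (2), the expected regret there is $\Delta\sum_{e\text{ slow}}\mathbb E_0[E_e]$. This sum of expectations is at most $K$ in any case. Since $\Delta\le b_0$, (1) gives
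$$\Delta\sum_{e\text{ slow}}\mathbb E_0[E_e]\le\rho(b_0).$$
Let $e$ be the slow pair with the smallest $\mathbb E_0[E_e]$. Then
$$\mathbb E_0[E_e]\le\frac{\rho(b_0)}{\Delta n'}\qquad\text{and}\qquad\mathbb E_0[E_e]\le\frac K{n'}\le\frac K4.$$

**That pair is also rarely used in $M_e$.** The two instances differ only in the mean of the observation at $e$. By the chain rule, the KL divergence from $M_0$ to $M_e$ over any finite number of steps is at most
$$\mathbb E_0[N_e]\,\frac{(2\Delta/\tau)^2}{2\sigma^2}=\frac{2\Delta^2\,\mathbb E_0[E_e]}{\sigma^2\tau}\le\frac{2\Delta\rho(b_0)}{\sigma^2\tau n'}\le\frac18.$$
The last inequality uses $\Delta\le\sigma^2nT/(64\rho(b_0))$ and $\tau n'\ge nT/4$.

Apply Pinsker's inequality to the number of episodes ended by $e$ in the first $t$ steps, which lies in $[0,K]$. Letting $t\to\infty$ gives
$$\mathbb E_e[E_e]\le\mathbb E_0[E_e]+K/4\le K/2.$$
If some episode in $M_e$ fails to end with positive probability, the expected regret is infinite. Otherwise (2) shows that it is at least $\Delta(K-\mathbb E_e[E_e])\ge\Delta K/2$. ∎

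*Proof of Theorem 2.1.* The profile is monotone in both arguments. Hence $R(B,T)\ge R(B,B)\ge2^{-11}\rho(B)$, and $R(B,T)\ge R(4,T)\ge K\Delta_\rho(T)/128$. Averaging these two inequalities proves the theorem. ∎

## 4 Scheduled Cost Perturbation

The algorithm runs in phases indexed by $b\in\mathcal B$. Phase $b$ caps values at $H$ and adds $2\epsilon$ to every cost, where
$$H=5b,\qquad\epsilon=\frac{\sigma^2n}{\rho(b)}\le1.$$
The added cost discourages slow routes by enough to keep the cost of testing them near $\rho(b)$. The remaining parameters are
$$\kappa=\frac1{24}\sqrt{\frac nK},\qquad N=\Big\lceil\Big(\frac{C_0bK}\sigma\Big)^4\Big\rceil,\qquad L=3\log N,\qquad\lambda=L\Big(\frac{\sigma^2}\epsilon+\frac{3H}\kappa\Big),$$
where $C_0$ is a sufficiently large absolute constant.

Let $m(e)$ be the number of visits to $e$ in the current phase, rounded down to a power of two. It is $0$ if there are no visits. Let $\hat c_e$ and $\hat P_e$ be the empirical estimates from the first $m(e)$ visits. For $V:S\to[0,H]$, extended by $V(g)=0$, define
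$$Q_V(e)=\hat c_e+2\epsilon+\hat P_eV-\frac\lambda{m(e)},$$
with $Q_V(e)=0$ when $m(e)=0$. Consider the equations
$$V(s)=\min\Big\{H,\ \max\big\{0,\ \min_aQ_V(s,a)\big\}\Big\}.\tag{3}$$
The right side is monotone and continuous in $V$. Iterating it from $0$ therefore converges to the least solution.

> **Algorithm 1.** Input: a schedule $\rho$. For $b=4,8,16,\dots$, until $K$ episodes are complete:
>
> 1. Discard all samples and continue from the current state.
> 2. Compute the least solution $V$ of (3). Recompute it whenever some $m(e)$ changes.
> 3. In state $s$, play an action that minimizes $Q_V(s,\cdot)$.
> 4. End the phase as soon as $V(s)=H$ for some $s$, or after $N$ steps.

### 4.1 Analysis

Fix an instance in $\mathcal M(B,T)$ and a phase $b$, and condition on the history before that phase. The four lemmas below are proved in Appendix A.1.

We compare $V$ with the least nonnegative solution $U$ of
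$$U(s)=\min\Big\{H,\ \min_a\big(c(s,a)+3\epsilon+P_{s,a}U\big)\Big\},\qquad U(g)=0.\tag{4}$$
By the Bellman equations for $J^\star$ and $T^\star$, the iterates of (4) from $0$ stay below $J^\star+3\epsilon T^\star$. Hence
$$U\le\min\{H,\ J^\star+3\epsilon T\}\le J^\star+5\Delta_\rho(T).\tag{5}$$

Let $\phi(y)=(1+2\kappa)y-\kappa y^2/H$ and $W=\phi(U)$. On $[0,H]$ we have $1\le\phi'\le2$ and $y\le\phi(y)\le y+\kappa H$.

**High probability events.** We call the estimates from $m$ samples of $e$ *accurate* if
$$|\hat c_e-c(e)|\le\epsilon+\frac{\sigma^2L}{\epsilon m},\tag{6}$$
$$|(\hat P_e-P_e)f|\le\frac\kappa H\mathbb V_e(U)+\frac{3HL}{\kappa m}\qquad\text{for }f\in\{U,W\},\tag{7}$$
$$|(\hat P_e-P_e)D|\le\frac{\mathbb V_e(D)}{40H}+\frac{44H|S|L}m\qquad\text{for all }D:S^+\to[0,2H].\tag{8}$$

**Lemma 4.1.** With probability at least $1-1/N$, all estimates computed in the phase are accurate.

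The concavity of $\phi$ absorbs the variance term in (7). This gives approximate optimism although the bonus contains no variance.

**Lemma 4.2.** If all current estimates are accurate, then $V\le W\le U+\kappa H$.

**Regret analysis.** Call a step *clean* if all estimates computed before it in the phase are accurate. Let $\nu$ be the expected number of clean steps, and let $C$ be their expected total cost. Let $k$ be the expected number of episodes whose first step belongs to the phase.

**Lemma 4.3.** We have
$$C+\frac{\epsilon\nu}2\le k\,U(s_{\rm init})+O\Big(L^2\big(\rho(b)+b|S|^2|A|\big)\Big).$$

Let $b^\star$ be the smallest $b\in\mathcal B$ with $b\ge B$ and $\sigma^2nT/\rho(b)\le b$.

**Lemma 4.4.** If $b\ge b^\star$, then with probability at least $1-1/K$ all remaining episodes are completed in phase $b$.

*Proof of Theorem 2.2.* By Lemma 4.4, phase $2^ib^\star$ is reached with probability at most $K^{-i}$. In particular, all $K$ episodes end almost surely.

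A phase has at most $N$ steps. By Lemma 4.1, its unclean steps therefore cost at most $1$ in expectation. Write $L_b$ for the value of $L$ in phase $b$. Summing Lemma 4.3 over the phases and using (5) gives
$$\mathbb E[R_K]\le5K\Delta_\rho(T)+\sum_{b\in\mathcal B}\mathbb P[\text{phase }b\text{ is reached}]\cdot O\Big(L_b^2\big(\rho(b)+b|S|^2|A|\big)\Big).$$

Since $\rho(b)+b|S|^2|A|\le2bK$, the phases after $b^\star$ contribute
$$O\Big(\sum_{i\ge1}K^{-i}\,(L_{b^\star}+i)^2\,2^ib^\star K\Big)=O(b^\star L_{b^\star}^2).$$
The phases up to $b^\star$ contribute $O\big(L_{b^\star}^3(\rho(b^\star)+b^\star|S|^2|A|)\big)$.

If $b^\star=B$, this is the claimed bound. Otherwise the minimality of $b^\star$ gives $\sigma^2nT/\rho(b^\star/2)>b^\star/2$, so $b^\star\le2\Delta_\rho(T)$. Then
$$\rho(b^\star)+b^\star|S|^2|A|\le2b^\star K\le4K\Delta_\rho(T).$$
In both cases $b^\star\le2T$, so $L_{b^\star}=O(\log(KT/\sigma))$. ∎

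## A Proofs

### A.1 Proofs for Section 4.1

**Proof of Lemma 4.1.** We use two standard bounds on the mean of $m$ i.i.d. variables. Each fails with probability at most $2e^{-L}$.

- For $\sigma$-sub-Gaussian variables, the error is at most $\sigma\sqrt{2L/m}$.
- For variables in $[0,F]$ with variance $v$, Bernstein's inequality bounds the error by $\sqrt{2vL/m}+FL/m$.

Draw the samples of each pair in advance. For every pair and every power of two $m\le N$, apply the first bound to the cost. Apply the second to $U$, to $W$ and to the indicator of each state of $S^+$. The total failure probability is at most $2nL(|S|+4)N^{-3}\le1/N$.

Inequality (6) follows from the AM–GM inequality. So does (7), because $0\le W\le2H$ and $\mathbb V_e(W)\le4\mathbb V_e(U)$.

For (8), center $D$ and use Cauchy–Schwarz together with $|S^+|\le2|S|$:
$$|(\hat P_e-P_e)D|\le\sum_{s'\in S^+}\Big(\sqrt{\tfrac{2P(s'|e)L}m}+\tfrac Lm\Big)|D(s')-P_eD|\le2\sqrt{\frac{|S|L\,\mathbb V_e(D)}m}+\frac{4H|S|L}m.$$
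One more application of AM–GM gives (8). ∎

**Proof of Lemma 4.2.** It suffices to show that the right side of (3) is at most $W$ whenever $V\le W$. This is clear at states with $U(s)=H$, since there $W(s)\ge H$.

At any other state, some pair $e=(s,a)$ satisfies $U(s)=c(e)+3\epsilon+P_eU$. Since $\phi$ is quadratic and $\phi'\ge1$,
$$P_eW=\phi(P_eU)-\frac\kappa H\mathbb V_e(U)\le W(s)-c(e)-3\epsilon-\frac\kappa H\mathbb V_e(U).$$
If $m(e)=0$, then $Q_V(e)=0\le W(s)$. Otherwise (6), (7) and the choice of $\lambda$ give
$$Q_V(e)\le\hat c_e+2\epsilon+\hat P_eW-\frac\lambda{m(e)}\le c(e)+3\epsilon+P_eW+\frac\kappa H\mathbb V_e(U)\le W(s).$$
As $W\ge0$, the clipping in (3) preserves this bound. ∎

**Proof of Lemma 4.3.** All sums run over the clean steps. Let step $t$ play $e_t=(s_t,a_t)$ and lead to $s_t'$. Let $V_t$ be the function in use, and let $m_t=\max\{m(e_t),1\}$. Write $c_t,P_t,\mathbb V_t$ for $c(e_t),P_{e_t},\mathbb V_{e_t}$. Whether a step is clean is determined before it is taken. Inside expected sums we may therefore replace $P_tf_t$ by $f_t(s_t')$ for any predictable $f_t$.

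Set
$$D_t=U-V_t+\kappa H,\qquad\lambda'=2\lambda+44H|S|L,\qquad\Gamma=\kappa HK+nL\lambda'.$$
By Lemma 4.2, $D_t$ takes values in $[0,2H]$. Substituting the parameters and using $\rho(b)\ge b\sqrt{nK}$ gives
$$\Gamma=O\big(L^2(\rho(b)+b|S|^2|A|)\big).$$
The function $V$ is recomputed at most $nL$ times, and $\sum_t1/m_t\le n(2+\log_2N)\le nL$.

*One step.* Let $\delta_t=c_t+3\epsilon+P_tV_t-V_t(s_t)$. While the phase runs we have $V_t<H$, so $V_t(s_t)\ge Q_{V_t}(e_t)$. Also
$$(P_t-\hat P_{e_t})V_t=(P_t-\hat P_{e_t})(U-D_t).$$
Inequalities (6)–(8) now give
$$\delta_t\le z_t:=2\epsilon+\frac\kappa H\mathbb V_t(U)+\frac{\mathbb V_t(D_t)}{40H}+\frac{\lambda'}{m_t}.$$
This also holds for an unvisited pair, since then $\delta_t\le2H\le\lambda'$.

Define $X=\mathbb E\sum_t\mathbb V_t(U)$, $Y=\mathbb E\sum_t\mathbb V_t(D_t)$ and $Z=\mathbb E\sum_tz_t$. These are finite because the phase has at most $N$ steps. We have
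$$Z\le2\epsilon\nu+\frac\kappa HX+\frac Y{40H}+\Gamma.\tag{9}$$

*The cost.* The sum $\sum_t(V_t(s_t)-V_t(s_t'))$ telescopes, apart from boundary terms. Each new episode contributes at most $U(s_{\rm init})+\kappa H$. The first step and each recomputation contribute at most $H$. Hence
$$C+3\epsilon\nu\le Z+k\,U(s_{\rm init})+O(\Gamma).\tag{10}$$

*The variance of $U$.* By (4), $U(s_t)-P_tU\le c_t+3\epsilon$. Therefore
$$\mathbb V_t(U)\le P_tU^2-U(s_t)^2+2H(c_t+3\epsilon).$$
Since $U(g)=0$, we have $\sum_t(U(s_t')^2-U(s_t)^2)\le H^2$. So
$$X\le2H(C+3\epsilon\nu)+H^2.\tag{11}$$

*The variance of $D_t$.* Again by (4), $D_t(s_t)-P_tD_t\le\delta_t\le z_t$. As $z_t\ge0$ and $0\le D_t\le2H$,
$$\mathbb V_t(D_t)\le P_tD_t^2-D_t(s_t)^2+4Hz_t.$$
In $\sum_t(D_t(s_t')^2-D_t(s_t)^2)$, each arrival at the goal contributes at most $\kappa^2H^2$. The last step and each recomputation contribute at most $4H^2$. Thus
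$$Y\le4HZ+O(H\Gamma).\tag{12}$$

*Combining the bounds.* Insert (11) and (12) into (9), and use $\kappa\le1/24$:
$$\tfrac9{10}Z\le\tfrac94\epsilon\nu+2\kappa C+O(\Gamma).$$
So $Z\le\frac52\epsilon\nu+3\kappa C+O(\Gamma)$, and (10) becomes
$$(1-3\kappa)C+\frac{\epsilon\nu}2\le k\,U(s_{\rm init})+O(\Gamma).$$
In particular $C=O(HK+\Gamma)$. It follows that $3\kappa C=O(\Gamma)$, which proves the lemma. ∎

**Proof of Lemma 4.4.** For $b\ge b^\star$ we have $\epsilon T\le b$, so $U\le4b$ by (5). Suppose that all estimates are accurate. Then Lemma 4.2 gives $V\le4b+\kappa H<H$. In this case the phase can end with episodes remaining only after $N$ clean steps.

By Lemma 4.3,
$$\nu=O(L^2bK/\epsilon)=O(L^2b^2K^2/\sigma^2).$$
Lemma 4.1 and Markov's inequality bound the probability that episodes remain by $(1+\nu)/N$. This is at most $1/K$ when $C_0$ is large enough. ∎

### A.2 Proofs for Section 2.1

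**Proof of Corollary 2.3.** Let $y=\sigma\sqrt{nT/K}$, so that $yK=\sigma\sqrt{TnK}$.

For the upper bound, take $\rho(b)=\min\{bK,\ \max\{b\sqrt{nK},\,yK\}\}$. For each $b$, either $b\le y$ or $\rho(b)\ge yK$. In the second case $\sigma^2nT/\rho(b)\le y$. Thus $\Delta_\rho(T)\le y$ and $\Phi_\rho(B,T)\le B\sqrt{nK}+2yK$.

For the lower bound, let $\rho$ be any schedule. Clearly $\Phi_\rho\ge B\sqrt{nK}$.

- If $y<4$, then $\Phi_\rho\ge\rho(4)+\min\{4K,\ y^2K^2/\rho(4)\}\ge yK$.
- If $y\ge4$, choose $b\in\mathcal B\cap(y/2,y]$. Then $\sigma^2nT/\rho(b)\ge y^2/b\ge b$, so $\Phi_\rho\ge yK/2$.

Theorems 2.1 and 2.2 complete the proof. ∎

**Proof of Corollary 2.4.** Put $x=K/n>1$. The bound in question is $n(Bx^\gamma+T^\alpha x^\beta)$. For $y\ge0$, define
$$z(y)=\max\{2y+\gamma,\ (1+\alpha)y+\beta\},\qquad h(y)=\alpha z(y)+\beta-y-1.$$

We first check that the two stated conditions are equivalent to $h\ge0$ on $[0,\infty)$. If $\alpha=1$, both conditions hold and $h(y)=y+2\beta-1\ge0$. If $\alpha<1$, then $h$ is piecewise linear, with a single breakpoint $y_0=(\beta-\gamma)/(1-\alpha)$ and final slope $2\alpha-1\ge0$. The two conditions say exactly that $h(0)\ge0$ and $(1-\alpha)h(y_0)\ge0$.

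*Sufficiency.* Suppose that $h\ge0$, and take the schedule $\rho(b)=n\max\{bx^\gamma,\ b^\alpha x^\beta\}$. At $b=x^y$, the inequality $h(y)\ge0$ reads $bx\le(b\rho(b)/n)^\alpha x^\beta$. Hence
$$\min\Big\{b,\frac{nT}{\rho(b)}\Big\}\le b^{1-\alpha}\Big(\frac{nT}{\rho(b)}\Big)^\alpha\le T^\alpha x^{\beta-1}.$$
So $K\Delta_\rho(T)\le nT^\alpha x^\beta$. Also $\rho(B)\le n(Bx^\gamma+T^\alpha x^\beta)$, because $B\le T$. Theorem 2.2 shows that the bound is attainable.

*Necessity.* Suppose that $h(y)<0$ for some $y$ and that the bound is attainable. By continuity we may take $y>0$. Fix $S$ and $A$, and let $K\to\infty$. Choose $b\in\mathcal B$ within a factor of two of $x^y$, and let $T=x^{z(y)}$.

The schedule from Theorem 2.1 satisfies
$$\rho(b)\le2^{12}R(b,b)\le x^{z(y)-y+o(1)}.$$
Hence $\Delta_\rho(T)\ge x^{y-o(1)}$, and so $R(4,T)\ge x^{1+y-o(1)}$. But the assumed bound gives
$$R(4,T)\le x^{\alpha z(y)+\beta+o(1)}=x^{1+y+h(y)+o(1)},$$
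which is a contradiction. ∎

**Proof of Corollary 2.5.** If the bound were attainable, the schedule from Theorem 2.1 would satisfy $\rho(4)\le2^{12}R(4,T_0)=\widetilde O(\sqrt K)$. Take $T=K^{1/(2p)}\le\sqrt K$ with $K$ large. Then
$$R(4,T)\ge2^{-12}K\min\{4,\ \sigma^2nT/\rho(4)\}=\widetilde\Omega(T\sqrt K).$$
The assumed bound is $\widetilde O(T^\alpha\sqrt K)$, which is smaller by a power of $K$. ∎

## B The Closed-form Optimistic Model

Algorithm 2 of Cohen et al. (2020), in the numbering of the arXiv version, plans in the model
$$\widetilde P(s'|e)=\max\Big\{\hat P(s'|e)-28w-4\sqrt{\hat P(s'|e)\,w},\ 0\Big\},\qquad s'\in S.$$
Here $w=\log(|S||A|m/\delta)/m$, where $m\ge1$ is the visit count and $\delta$ is the confidence parameter. All remaining mass goes to the goal. The following example has known costs and only two states and two actions.

**Proposition B.1.** For every $K>8$ there is an instance with $|S|=|A|=2$, $B_\star=T_\star=1$ and minimum cost $8/K$ on which this algorithm has regret at least $2K$.

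*Proof.* At $s_{\rm init}$, one action costs $1$ and reaches the goal. The other costs $u=8/K$ and returns to $s_{\rm init}$. The second state is unreachable, and both of its actions reach the goal at cost $1$. The regret equals $u$ times the number of loops.

After $m\ge1$ loops, the model lets the loop reach the goal with probability at least $\min\{1,4/\sqrt m\}$. Before any loop, this probability is $1$. Looping forever therefore has model cost at most $u\max\{1,\sqrt m/4\}$, which is less than $1$ while $m<16/u^2$.

So after its arbitrary first step, the algorithm does not exit until it has looped $16/u^2$ times. Its regret is at least $16/u=2K$. ∎

Theorem 2.4 and Corollary 2.6 of that paper would give $\widetilde O(\sqrt K)$ on this instance. The gap is in their Lemma B.13, which places the goal entry of $\widetilde P$ inside its own confidence interval. That entry collects the mass removed from all the others, so it need not lie there. The leading term that they state is achieved by the later algorithms cited in Section 1.1. Their lower bound, the only result of theirs that we use, is unaffected.
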